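\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathbb V}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Bilinear control with semibounded memory]{On uniqueness and optimality conditions for bilinear control of fractional diffusion with a semibounded memory term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a bilinear optimal control problem for a fractional diffusion equation with a Volterra term, bounded data and box constraints. For bounded nonnegative kernels, Gasimov and Mahmudov obtained uniqueness of the optimal control when the Tikhonov parameter exceeds a threshold that grows with the kernel. We assume only that the kernel satisfies an integrability condition and is semibounded in time. We prove that the cost is strongly convex above an explicit threshold, which depends on the kernel only through its lower bound. In particular, one threshold serves all such kernels of positive type, however large. The states are not uniformly bounded in this class, and the proof uses a maximum principle for the potential of the squared state. Nonnegativity of the kernel is shown to give no uniform threshold. For every positive Tikhonov parameter, we also prove no-gap second-order conditions when the kernel is a bounded perturbation of a convolution kernel in our class.
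\end{abstract}
\maketitle

\section{Introduction}

Fix a bounded domain $\Omega\subset\mathbb R^N$, $N\ge1$, a nonempty open set $\omega\subset\Omega$, and numbers $0<s<1$, $T>0$, $\alpha>0$ and $m<M$. Put $Q=(0,T)\times\Omega$ and $\omega_T=(0,T)\times\omega$. For $y_0,y^d\in L^\infty(\Omega)$ and $f\in L^\infty(Q)$, our optimal control problem (OCP) is
\begin{equation}\label{ocp}
\min_{v\in U}J(v):=\frac12\|y_v(T)-y^d\|_{L^2(\Omega)}^2+\frac\alpha2\|v\|_{L^2(\omega_T)}^2,
\end{equation}
where $U=\{v\in L^\infty(\omega_T):m\le v\le M\}$ and $y=y_v$ solves
\begin{equation}\label{state}
\begin{cases}
y_t+(-\Delta)^sy+\displaystyle\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau=vy\chi_\omega+f&\text{in }Q,\\
y=0&\text{in }(0,T)\times(\mathbb R^N\setminus\Omega),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}

The problem without memory was studied by Kenne, Mophou and Warma \cite{KMW}. Related bilinear problems appear in \cite{BFOQ,KDZ}, and the control of parabolic equations with memory in \cite{CMT,CY}. For scalar controls $v=v(t)$, where Hilbert space estimates of the state suffice, recent uniqueness results are given in \cite{ED}.

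The closest work is that of Gasimov and Mahmudov \cite{GM}, who consider \eqref{ocp}--\eqref{state} with $0\le\kappa\in L^\infty$. They give second-order conditions, and uniqueness for $\alpha$ above an unspecified threshold. The constants in their argument grow exponentially with $\|\kappa\|_\infty$ and $\max\{|m|,|M|\}$, and the argument needs $L^\infty$ bounds for the state and the adjoint state. We replace boundedness and nonnegativity of $\kappa$ by the following weaker conditions.

\medskip
\noindent\textbf{Assumption.} The kernel $\kappa$ is measurable, and:
\begin{itemize}
\item[(A1)] The following function belongs to $L^1(\Omega)$:
\[
a(x):=\esssup_t\int_0^t|\kappa(t,\tau,x)|\,d\tau+\esssup_\tau\int_\tau^T|\kappa(t,\tau,x)|\,dt.
\]
\item[(A2)] There is $\beta\ge0$ such that, for a.e.\ $x$ and all $\varphi\in L^2(0,T)$,
\[
\int_0^T\!\!\int_0^te^{-\beta(t-\tau)}\kappa(t,\tau,x)\varphi(\tau)\varphi(t)\,d\tau\,dt\ge-\beta\int_0^T\varphi^2\,dt.
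\]
\end{itemize}

Both conditions are in force throughout. Every bounded kernel satisfies them with $\beta=\|\kappa\|_\infty^{1/2}$. The case $\beta=0$ is that of kernels of positive type \cite{GLS}, such as $b(x)(t-\tau)^{-\theta}$ with $0\le b\in L^1(\Omega)$ and $0\le\theta<1$.

Our main result, Theorem~\ref{main}, says that $J$ is strongly convex on $U$ whenever
\begin{equation}\label{alpha0}
\alpha>\alpha_0:=2TED\,\big(ED+\|y^d\|_\infty\big),
\end{equation}
where, with $M^+=\max\{M,0\}$,
\[
E:=e^{1+(M^++\beta)T},\qquad D:=\|y_0\|_\infty+T\|f\|_\infty .
\]
The optimal control is then unique. The number $\alpha_0$ depends on the kernel only through $\beta$, and it does not depend on $m$, $N$, $s$, $\Omega$ or $\omega$.

No $L^\infty$ bound for the state has this uniformity. We bound a resolvent potential of $y(t)^2$ instead, which turns out to control the second variation of $J$. The argument combines three known ideas: the pointwise inequality of C\'ordoba and C\'ordoba \cite{CC}, integration in time as in the duality method for reaction--diffusion systems \cite{P}, and the form bound for measures with bounded potential \cite{SV}. To our knowledge, the resulting estimate for equations with memory is new.

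After the preliminaries of Section~2, Section~3 proceeds as follows.
\begin{itemize}
\item \textbf{Subsection 3.1} solves the state equation and proves weighted energy estimates.
\item \textbf{Subsection 3.2} gives the maximum principle for the potential of $y^2$, and shows that no uniform bound holds for $y$ itself.
\item \textbf{Subsection 3.3} proves that optimal controls exist.
\item \textbf{Subsection 3.4} contains the first-order conditions and the main theorem. It also shows that $\kappa\ge0$ alone gives no uniform threshold.
\item \textbf{Subsection 3.5} treats second-order conditions for all $\alpha>0$. The no-gap result needs the additional hypothesis (A3) below, which covers all bounded kernels and all convolution kernels satisfying (A1)--(A2).
\end{itemize}

\section{Preliminaries}

\subsection{Mathematical background}
Functions on $\omega_T$ or $\Omega$ are extended by zero. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_Q$ for $L^2$ norms, and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. Let $\V$ be the space of functions in $H^s(\mathbb R^N)$ that vanish outside $\Omega$, with scalar product
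\[
\M(\varphi,\psi)=\frac{C_{N,s}}2\iint_{\mathbb R^{2N}}\frac{(\varphi(x)-\varphi(x'))(\psi(x)-\psi(x'))}{|x-x'|^{N+2s}}\,dx\,dx'.
\]
Here $C_{N,s}$ is the usual normalizing constant. The self-adjoint operator $A$ associated with $\M$ is $(-\Delta)^s$ with zero exterior condition. Put
\[
S(t)=e^{-tA},\qquad \E(\varphi)=\M(\varphi,\varphi)+T^{-1}\|\varphi\|_\Omega^2 .
\]

We use the following standard facts \cite{D,DPV}. The space $\V$ embeds compactly in $L^2(\Omega)$, and continuously in $L^{p_*}(\Omega)$ for some $p_*>2$. The space $\V\cap L^\infty(\Omega)$ is an algebra. The operators $S(t)$ preserve positivity, are contractions on every $L^p(\Omega)$, and satisfy
\begin{equation}\label{smooth}
\|S(t)\|_{L^{p_1}\to L^{p_2}}\le Ct^{-\frac N{2s}(\frac1{p_1}-\frac1{p_2})},\qquad1\le p_1\le p_2\le\infty.
\end{equation}

Let $P=(I+TA)^{-1}=T^{-1}\int_0^\infty e^{-t/T}S(t)\,dt$. Our weights are the elements of
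\[
\Psi=\Big\{Pg:\ 0\le g\in L^\infty(\Omega),\ \int_\Omega g=1\Big\}.
\]
Each $\psi=Pg\in\Psi$ is a nonnegative element of $\V\cap L^\infty(\Omega)$ with $\int_\Omega\psi\le1$, and
\begin{equation}\label{weight}
\M(\psi,\varphi)=T^{-1}(g-\psi,\varphi)\qquad(\varphi\in\V).
\end{equation}
By \eqref{smooth}, $\Psi$ is bounded in $L^p(\Omega)$ for some $p>1$. Hence
\begin{equation}\label{ui}
\sigma_j:=\sup_{\psi\in\Psi}\int_{\{\psi>j\}}\psi\,dx\longrightarrow0\qquad(j\to\infty).
\end{equation}

For $w,z\in L^2(\Omega)$ set $(w,z)_\psi=\int_\Omega wz\psi$, $\|w\|_\psi^2=(w,w)_\psi$, and
\[
\|w\|_X:=\sup_{\psi\in\Psi}\|w\|_\psi=\|P(w^2)\|_\infty^{1/2}\le\|w\|_\infty .
\]
Let $X=\{w\in L^2(\Omega):\|w\|_X<\infty\}$, and let $X_0$ be the closure of $L^\infty(\Omega)$ in $X$. For functions on $Q$ we use the space $Z=L^\infty(\Omega;L^2(0,T))$ and the quantities
\[
\tn{F}=\esssup_t\|F(t)\|_X,\qquad [F]=\sup_{\psi\in\Psi}\Big(\int_QF^2\psi\Big)^{1/2}\le\|F\|_Z .
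\]
Since $[F]^2\le j\|F\|_Q^2+\sigma_j\|F\|_Z^2$ for every $j$,
\begin{equation}\label{small}
\sup_n\|F_n\|_Z<\infty\ \text{ and }\ \|F_n\|_Q\to0\quad\Longrightarrow\quad[F_n]\to0.
\end{equation}

The next inequality is a case of the form bound in \cite{SV}. We include a proof.

\begin{lemma}\label{hardy}
If $w\in X$ and $\varphi\in\V$, then $\|w\varphi\|_\Omega^2\le T\|w\|_X^2\,\E(\varphi)$. Consequently, for functions on $Q$,
\begin{equation}\label{mult}
\|yz\|_Q\le C\tn y\,\|z\|_{L^2(0,T;\V)},\qquad\|yh\|_{L^2(0,T;\V^*)}\le C\tn y\,\|h\|_Q .
\end{equation}
\end{lemma}

\begin{proof}
By truncation we may assume that $w$ is bounded. Put $c=\|P(w^2)\|_\infty$ and let $\xi\in L^2(\Omega)$. As $P$ preserves positivity, $|P(w\xi)|^2\le P(w^2)P(\xi^2)$. By symmetry of $P$,
\[
\|wP(w\xi)\|_\Omega^2\le c\int_\Omega w^2P(\xi^2)=c\int_\Omega P(w^2)\xi^2\le c^2\|\xi\|_\Omega^2 .
\]
Thus $\|wP^{1/2}\|^2=\|wPw\|\le c$ as operators on $L^2(\Omega)$. Since $\|P^{-1/2}\varphi\|_\Omega^2=T\E(\varphi)$, the first claim follows. Integration in time and duality give \eqref{mult}.
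\end{proof}

The memory term need not belong to $L^2(0,T;\V^*)$, so we need a variant of the usual integration by parts formula. Put $Y=L^2(0,T;\V)\cap Z$. Let $\mathcal W$ be the set of $y\in Y$ such that
\[
y_t=B_1+B_2,\qquad B_1\in L^2(0,T;\V^*),\quad B_2\in L^1(\Omega;L^2(0,T)),
\]
in the sense of distributions in time, after testing with any element of $\V\cap L^\infty(\Omega)$. For $z\in Y$ we write $\langle y_t,z\rangle=\langle B_1,z\rangle_{\V^*,\V}+\int_\Omega B_2z$. This function is integrable in time.

\begin{lemma}\label{parts}
We have $\mathcal W\subset C([0,T];L^2(\Omega))$. If $y,z\in\mathcal W$ and $\psi\in\Psi\cup\{1\}$, then $\psi y,\psi z\in Y$ and
\[
(y,z)_\psi\Big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\big(\langle y_t,\psi z\rangle+\langle z_t,\psi y\rangle\big)\,dt\qquad(0\le t_1\le t_2\le T).
\]
\end{lemma}

\begin{proof}
For $\psi\in\Psi$,
\[
|(\psi z)(x)-(\psi z)(x')|\le\|\psi\|_\infty|z(x)-z(x')|+|z(x')|\,|\psi(x)-\psi(x')|.
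\]
Square this and integrate first in time. Since $z\in Y$ and $\psi\in\V$, we get $\psi z\in Y$.

Reflect $y$ and $z$ evenly across $0$ and $T$, and mollify in time. The functions $y_\varepsilon,z_\varepsilon$ belong to $C^1([0,T];\V\cap L^\infty(\Omega))$, so the formula holds for them. Mollifications of an element of $Y$ converge in $L^2(0,T;\V)$, stay bounded in $Z$, and converge in $L^2(0,T)$ for a.e.\ $x$. This applies in particular to $\psi y$ and $\psi z$. The mollifications of $B_1,B_2$ converge in their respective spaces. By dominated convergence, the right side of the formula converges uniformly in $t_1,t_2$.

Apply the formula with $\psi=1$ and both functions equal to $y_\varepsilon-y_{\varepsilon'}$, and average over one endpoint. The same convergences show that $(y_\varepsilon)$ is a Cauchy family in $C([0,T];L^2(\Omega))$. So the left side converges too.
\end{proof}

\subsection{The memory term}
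Write $Ky$ for the integral in \eqref{state}, and put
\[
(K^*q)(t,x)=\int_t^T\kappa(\tau,t,x)q(\tau,x)\,d\tau .
\]
For fixed $x$, Schur's test bounds both operators on $L^2(0,T)$ by $a(x)$. Hence they map $Z$ boundedly into $L^1(\Omega;L^2(0,T))$, and $\int_QqKy=\int_QyK^*q$ for $y,q\in Z$. Reversal of time turns $K^*$ into the Volterra operator with kernel $\kappa(T-\tau,T-t,x)$. This kernel satisfies (A1)--(A2) with the same $a$ and $\beta$.

For $r\ge\beta$, $t\in[0,T]$ and $y\in Z$ we have
\begin{equation}\label{passive}
\int_0^te^{-2r\tau}\,y\,(Ky+\beta y)\,d\tau\ge0\qquad\text{a.e. in }\Omega.
\end{equation}
For $r=\beta$, this is (A2) with $\varphi=e^{-\beta\tau}y\chi_{(0,t)}$. Denote that integral by $I(t)$. For $r>\beta$, the left side equals
\[
e^{-2(r-\beta)t}I(t)+2(r-\beta)\int_0^te^{-2(r-\beta)\tau}I(\tau)\,d\tau\ge0 .
\]

\begin{remark}\label{examples}
The following kernels satisfy (A1)--(A2).

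(i) Any bounded kernel, with $\beta=\|\kappa\|_\infty^{1/2}$. Indeed, for $\kappa\ne0$ Schur's test bounds the weighted operator by $\|\kappa\|_\infty/\beta$.

(ii) $\kappa=b(x)k(t-\tau)$, where $0\le b\in L^1(\Omega)$ and $k\in L^1(0,T)$ is of positive type. Here $\beta=0$.

(iii) $\kappa=b(x)k(t-\tau)$, where $0\le b\in L^1(\Omega)$, $k\in C^2([0,T])$ and $k(0)>0$. Here $\beta$ can be chosen independently of $b$. To see this, extend $k$ to a compactly supported $C^2$ function on $[0,\infty)$. Its Laplace transform is
\[
\widehat k(\zeta)=\frac{k(0)}\zeta+\frac{k'(0)+\widehat{k''}(\zeta)}{\zeta^2}.
\]
The real part is nonnegative on the line $\operatorname{Re}\zeta=\beta:=(|k'(0)|+\|k''\|_{L^1})/k(0)$, and Plancherel's theorem gives (A2).
\end{remark}

\section{Main results}

From now on $r=M^++\beta+T^{-1}$, so that $E=e^{rT}$.

\subsection{Existence and uniqueness}
Let $v\in L^\infty(Q)$ with $v\le M^+$, let $w\in X$, and let $F\in Z$. We study
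\begin{equation}\label{lin}
y_t+Ay+Ky=vy+F,\qquad y(0)=w.
\end{equation}

\begin{definition}
A weak solution of \eqref{lin} is a function $y\in Y$ such that, for all $\varphi\in\V\cap L^\infty(\Omega)$ and a.e.\ $t$,
\begin{equation}\label{weak}
(y(t),\varphi)+\int_0^t\Big(\M(y,\varphi)+\int_\Omega(Ky-vy-F)\varphi\Big)d\tau=(w,\varphi).
\end{equation}
\end{definition}

A weak solution belongs to $\mathcal W$. Its continuous representative satisfies $y(0)=w$, and \eqref{weak} holds for every $t$.

\begin{theorem}\label{wp}
Problem \eqref{lin} has exactly one weak solution. For $t\in[0,T]$ and $\psi\in\Psi$,
\begin{align}
e^{-2rt}\|y(t)\|_\Omega^2+2\int_0^te^{-2r\tau}\E(y)\,d\tau&\le\|w\|_\Omega^2+2\int_0^te^{-2r\tau}(F,y)\,d\tau,\label{e0}\\
e^{-2rt}\|y(t)\|_\psi^2&\le\|w\|_\psi^2+2\int_0^te^{-2r\tau}(F,y)_\psi\,d\tau,\label{e1}\\
\|y(t)\|_\psi&\le e^{rt}\big(\|w\|_\psi+\sqrt t\,[F]\big),\label{e2}\\
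\|y\|_Z&\le\sqrt T\,E\big(\|w\|_X+\sqrt T\,[F]\big).\label{e3}
\end{align}
If $a$, $w$ and $F$ are bounded, then so is $y$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Energy estimate and uniqueness.} Let $y$ be a weak solution, and fix $t$. Put $W(x)=\int_0^te^{-2r\tau}y(\tau,x)^2\,d\tau$. Apply Lemma~\ref{parts} to $y$ and $e^{-2r\tau}y$. The weight $\psi\in\Psi\cup\{1\}$ does not depend on time, so \eqref{passive} can be multiplied by $\psi$ and integrated over $\Omega$. Using also $v\le M^+$, we obtain
\begin{multline}\label{basic}
e^{-2rt}\|y(t)\|_\psi^2+2\int_0^te^{-2r\tau}\M(y,\psi y)\,d\tau+\frac2T\int_\Omega\psi W\\
\le\|w\|_\psi^2+2\int_0^te^{-2r\tau}(F,y)_\psi\,d\tau .
\end{multline}
The case $\psi=1$ is \eqref{e0}, which implies uniqueness.

\textbf{Step 2: Weighted estimates.} Let $\psi=Pg\in\Psi$. Denoting values at $x'$ by a prime, we have
\[
2(y-y')(\psi y-\psi'y')=(\psi-\psi')(y^2-y'^2)+(\psi+\psi')(y-y')^2 .
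\]
Moreover,
\[
\int_0^T|y^2-y'^2|\,d\tau\le2\|y\|_Z\|y-y'\|_{L^2(0,T)}.
\]
This shows that $W\in\V$ and justifies Fubini's theorem. Dropping the nonnegative term and using \eqref{weight}, we find
\[
2\int_0^te^{-2r\tau}\M(y,\psi y)\,d\tau\ge\M(\psi,W)=\frac1T\int_\Omega(g-\psi)W .
\]
Therefore \eqref{basic} gives
\begin{equation}\label{key}
e^{-2rt}\|y(t)\|_\psi^2+\frac1T\int_\Omega gW\le\|w\|_\psi^2+2\int_0^te^{-2r\tau}(F,y)_\psi\,d\tau,
\end{equation}
which contains \eqref{e1}. The right side is at most
\[
H(t):=\|w\|_\psi^2+2\int_0^te^{-r\tau}\|F\|_\psi\|y\|_\psi\,d\tau .
\]
Hence $H'\le2\|F\|_\psi\sqrt H$, and so
\[
\sqrt{H(t)}\le\|w\|_\psi+\int_0^t\|F\|_\psi\,d\tau\le\|w\|_\psi+\sqrt t\,[F].
\]
The first term of \eqref{key} now gives \eqref{e2}. The second gives \eqref{e3}, on taking $t=T$ and the supremum over $g$.

\textbf{Step 3: Existence for bounded $a,w,F$.} Let $\mu>\|v\|_\infty+\|a\|_\infty$. The map
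\[
y\mapsto S(t)w+\int_0^tS(t-\tau)(vy-Ky+F)(\tau)\,d\tau
\]
is a contraction of $L^\infty(Q)$ for the norm $\|e^{-\mu t}y\|_\infty$. Its fixed point solves a fractional heat equation with right side in $L^2(Q)$. It thus belongs to $L^2(0,T;\V)$ and is a bounded weak solution.

\textbf{Step 4: Existence in general.} Truncate $w$ and $F$ at height $n$, and replace $\kappa$ by $\kappa\chi_{\{a\le n\}}$. This kernel satisfies (A2) with the same $\beta$. By \eqref{e0} and \eqref{e3}, the solutions $y_n$ from Step~3 are bounded in $Y$. A subsequence converges to some $y$, weakly in $L^2(0,T;\V)$ and weakly$^*$ in $Z=L^1(\Omega;L^2(0,T))^*$. The memory term in \eqref{weak} for $y_n$ is
\[
\int_Qy_n\,\chi_{\{a\le n\}}\,\varphi\,K^*\chi_{(0,t)}.
\]
The factor multiplying $y_n$ converges strongly in $L^1(\Omega;L^2(0,T))$, by (A1). We may therefore pass to the limit in \eqref{weak}.
\end{proof}

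For $v\in U$ and $F\in Z$, let $R_vF$ denote the solution of \eqref{lin} with $w=0$. By \eqref{e0} and density, $R_v$ extends to a bounded operator
\begin{equation}\label{R}
R_v:L^2(0,T;\V^*)\to L^2(0,T;\V)\cap C([0,T];L^2(\Omega)).
\end{equation}

\begin{lemma}\label{compact}
Fix $\kappa$ and $w\in X$. The solutions of \eqref{lin}, with $v\in U$ and $F$ in a bounded subset of $Z$, form a relatively compact subset of $L^2(Q)$. Moreover, each $R_v$ is compact from $L^2(Q)$ to $L^2(Q)$.
\end{lemma}

\begin{proof}
These solutions are bounded in $Y$. By Minkowski's inequality, $Ky$ is bounded in $L^2(0,T;L^1(\Omega))$. So $y_t$ is bounded in $L^2(0,T;(\V\cap L^\infty(\Omega))^*)$. Since $\V\subset L^2(\Omega)\subset(\V\cap L^\infty(\Omega))^*$, with the first embedding compact, the Aubin--Lions--Simon lemma \cite[Corollary~4]{S} gives the first claim.

Now let $\|F\|_Q\le1$ and $B=\{x:\|F(\cdot,x)\|_{L^2(0,T)}>n\}$. Then $|B|\le n^{-2}$ and $\|F\chi_{\Omega\setminus B}\|_Z\le n$. H\"older's inequality and $\V\subset L^{p_*}(\Omega)$ give
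\[
\|F\chi_B\|_{L^2(0,T;\V^*)}\le C|B|^{1/2-1/p_*}\le Cn^{-1+2/p_*}.
\]
Thus the image under $R_v$ of the unit ball lies within distance $Cn^{-1+2/p_*}$ of a relatively compact set. As $n$ is arbitrary, it is totally bounded.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{mp}
The solution of \eqref{lin} satisfies
\begin{equation}\label{mpX}
\|y(t)\|_X\le e^{rt}\big(\|w\|_X+\sqrt T\,[F]\big)\qquad(0\le t\le T).
\end{equation}
If $F=0$, then $P(y(t)^2)\le e^{2rt}P(w^2)$ a.e.\ in $\Omega$.
\end{theorem}

\begin{proof}
Take the supremum over $\psi$ in \eqref{e2}. If $F=0$, then \eqref{e2} reads $\int_\Omega gP(y(t)^2)\le e^{2rt}\int_\Omega gP(w^2)$ for every bounded $g\ge0$.
\end{proof}

There is no corresponding bound for $y$ itself. In particular, the kernel-independent $L^\infty$ estimate stated in \cite[Subsection~3.2]{GM} does not hold as written.

\begin{proposition}\label{unbounded}
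Let $w=1$ and $v=F=0$. The supremum of $\|y\|_{L^\infty(Q)}$ over all bounded nonnegative kernels satisfying \textup{(A2)} with $\beta=0$ is infinite.
\end{proposition}

\begin{proof}
Suppose that the supremum is $C_0<\infty$. By continuity in $L^2(\Omega)$, the bound $\|y(t)\|_\infty\le C_0$ then holds for every $t$. Choose $c>0$ and a set $B_0$ of positive measure on which $\int_0^{T/2}S(t)1\,dt\ge2c$. For $L>0$, $B\subset B_0$ and $0<\delta<T/2$, let
\[
\kappa(t,\tau,x)=b(t)b(\tau)\chi_B(x),\qquad b=L\chi_{(0,T/2)}+\delta^{-1}\chi_{(T-\delta,T)} .
\]
For $\beta=0$, the left side of (A2) is $\frac12\chi_B(\int_0^Tb\varphi)^2\ge0$.

On $(0,T/2)$ the solution does not depend on $\delta$, and $|Ky|\le L^2TC_0\chi_B$. By Duhamel's formula and \eqref{smooth}, $y-S(t)1\to0$ uniformly on $(0,T/2)\times\Omega$ as $|B|\to0$. We can thus fix $B$ of positive measure such that
\[
\zeta:=L\chi_B\int_0^{T/2}y\,dt\ge cL\quad\text{on }B .
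\]
On $(T-\delta,T)$ we have $|Ky-\delta^{-1}\zeta|\le C_0/\delta$. Duhamel's formula on this interval gives
\[
\Big\|\frac1\delta\int_0^\delta S(t)\zeta\,dt\Big\|_\infty\le3C_0 .
\]
As $\delta\to0$, the average tends to $\zeta$ in $L^2(\Omega)$. Hence $cL\le3C_0$ for every $L$, which is impossible.
\end{proof}

For the sufficient second-order condition, it will be enough that the state is a limit of bounded functions for the norm $\tn\cdot$. We prove this under one more hypothesis, which is assumed only where it is mentioned.
\begin{itemize}
\item[(A3)] $\kappa(t,\tau,x)=k(t-\tau,x)+\kappa_1(t,\tau,x)$, where the kernel $k(t-\tau,x)$ satisfies (A1)--(A2) and $\kappa_1$ is bounded.
\end{itemize}

\begin{lemma}\label{approx}
Assume \textup{(A3)}, and let $y$ solve \eqref{lin} with $w\in X_0$. For every $\eta>0$ there is a bounded function $\tilde y$ such that $\|y(t)-\tilde y(t)\|_X\le\eta$ for all $t\in[0,T]$. In particular, $y(T)\in X_0$.
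\end{lemma}

\begin{proof}
Both $vy$ and the memory term of $\kappa_1$ belong to $Z$. Moving them into $F$, we may assume that $v=0$ and $\kappa=k(t-\tau,x)$; the numbers $\beta,r$ now refer to $k$. By linearity and \eqref{mpX}, we may also assume that $w$ is bounded.

\textbf{Step 1: $\|y(t)-w\|_X\to0$ as $t\to0$.} Write
\[
\|y(t)-w\|_\psi^2=\big(\|y(t)\|_\psi^2-\|w\|_\psi^2\big)-2(y(t)-w,w)_\psi .
\]
By \eqref{e2}, the first term is bounded above by a quantity that tends to zero uniformly in $\psi$. For the second term, splitting at $\psi=j$ gives
\[
|(y(t)-w,w)_\psi|\le\|w\|_\infty\Big(j\|y(t)-w\|_{L^1(\Omega)}+\sigma_j^{1/2}\|y(t)-w\|_X\Big).
\]
The last norm is bounded, by \eqref{mpX}. Let $t\to0$ and then $j\to\infty$, using \eqref{ui}.

\textbf{Step 2: Averaging in time.} Extend functions by zero to $t<0$, and put $y^\varepsilon(t)=\varepsilon^{-1}\int_{t-\varepsilon}^ty\,d\tau$. Then $|y^\varepsilon|\le\varepsilon^{-1/2}\|y\|_Z$. Averaging commutes with $K$, because both are convolutions in time. Averaging \eqref{weak} shows that $y^\varepsilon$ is the weak solution with initial value $0$ and source $F^\varepsilon+\varepsilon^{-1}\chi_{(0,\varepsilon)}w$.

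Apply \eqref{e1} to $z=y-y^\varepsilon$, and note that $\tn z\le2\tn y$. For $t\ge\varepsilon$,
\begin{equation}\label{avg}
e^{-2rt}\|z(t)\|_\psi^2\le\|w\|_\psi^2-\frac2\varepsilon\int_0^\varepsilon e^{-2r\tau}(w,z(\tau))_\psi\,d\tau+4\sqrt T\,[F-F^\varepsilon]\,\tn y .
\end{equation}
By Step~1,
\[
\sup_{0\le\tau\le\varepsilon}\|z(\tau)-(1-\tau/\varepsilon)w\|_X\to0\qquad(\varepsilon\to0).
\]
Since $\frac2\varepsilon\int_0^\varepsilon(1-\tau/\varepsilon)\,d\tau=1$, the sum of the first two terms on the right of \eqref{avg} tends to zero uniformly in $\psi$. The last term tends to zero by \eqref{small}. For small $\varepsilon$ we can therefore take $\tilde y=w$ on $[0,\varepsilon)$ and $\tilde y=y^\varepsilon$ on $[\varepsilon,T]$.
\end{proof}

\subsection{Existence of optimal solutions}
Theorem~\ref{wp}, with $w=y_0$ and $F=f$, defines the state $y_v$ for each $v\in U$.

\begin{theorem}\label{exist}
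If $v_n\in U$ and $v_n\rightharpoonup u$ in $L^2(\omega_T)$, then $y_{v_n}(T)\rightharpoonup y_u(T)$ in $L^2(\Omega)$. The OCP has a solution for every $\alpha>0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{wp} and Lemma~\ref{compact}, every subsequence of $(y_{v_n})$ has a further subsequence converging to some $y$ strongly in $L^2(Q)$, weakly in $L^2(0,T;\V)$ and weakly$^*$ in $Z$. Then $v_ny_{v_n}\rightharpoonup uy$ in $L^2(Q)$, and \eqref{weak} shows that $y=y_u$. The values $y_{v_n}(T)$ are bounded in $L^2(\Omega)$, and \eqref{weak} at $t=T$ identifies their weak limit. Thus both terms of $J$ are weakly sequentially lower semicontinuous on the weakly compact set $U\subset L^2(\omega_T)$.
\end{proof}

\subsection{First-order necessary optimality conditions and global uniqueness}
For $u\in U$, the adjoint state $q_u$ is defined by
\begin{equation}\label{adj}
-q_t+Aq+K^*q=uq,\qquad q(T)=y_u(T)-y^d .
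\end{equation}
This differs from the system displayed in \cite{GM}: the cost \eqref{ocp} requires the residual in the terminal condition, and the kernel has to be transposed.

By \eqref{mpX}, the terminal value lies in $X$. After reversal of time, Theorems~\ref{wp} and~\ref{mp} therefore apply to \eqref{adj}. Put $D'=ED+\|y^d\|_\infty$. Since $\sqrt T\,[f]\le T\|f\|_\infty$, we get
\begin{equation}\label{yq}
\|y_u(t)\|_X\le e^{rt}D,\qquad\|q_u(t)\|_X\le e^{r(T-t)}D'\qquad(u\in U).
\end{equation}
By \eqref{mult}, the function $d_u:=(\alpha u+y_uq_u)|_{\omega_T}$ belongs to $L^2(\omega_T)$.

\begin{lemma}\label{incr}
Let $u,v\in U$, $h=v-u$ and $z=y_v-y_u$. Then $z=R_u(hy_v)=R_v(hy_u)$, and
\begin{gather}
J(v)-J(u)=\int_{\omega_T}d_uh+\frac\alpha2\|h\|_Q^2+\frac12\|z(T)\|_\Omega^2+\int_Qq_uhz,\label{exact}\\
\|q_uz\|_Q\le\frac{\alpha_0}2\|h\|_Q .\label{qz}
\end{gather}
\end{lemma}

\begin{proof}
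Subtracting the state equations gives both formulas for $z$. Apply Lemma~\ref{parts} to $z$ and $q_u$, with $\psi=1$. The diffusion, memory and $u$ terms cancel, leaving
\[
(y_u(T)-y^d,z(T))=\int_Qq_uhy_v=\int_Qq_uhy_u+\int_Qq_uhz .
\]
Expanding the squares in $J$ gives \eqref{exact}.

Let $\Lambda^2=\int_0^Te^{-2rt}\E(z)\,dt$. Lemma~\ref{hardy} and \eqref{yq} give $\|y_vz\|_\Omega\le\sqrt T\,De^{rt}\E(z)^{1/2}$. By \eqref{e0},
\[
\Lambda^2\le\int_0^Te^{-2rt}\|h\|_\Omega\|y_vz\|_\Omega\,dt\le\sqrt T\,D\,\|h\|_Q\,\Lambda .
\]
A second use of Lemma~\ref{hardy} and \eqref{yq} yields
\[
\|q_uz\|_Q^2\le TD'^2\int_0^Te^{2r(T-t)}\E(z)\,dt=TE^2D'^2\Lambda^2\le(TEDD')^2\|h\|_Q^2 .
\]
This is \eqref{qz}.
\end{proof}

\begin{theorem}[First-order conditions]\label{first}
Every $L^\infty$-local minimizer $u$ of the OCP satisfies
\begin{equation}\label{vi}
\int_{\omega_T}d_u(v-u)\ge0\qquad\text{for all }v\in U.
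\end{equation}
Equivalently, $u=\min\{M,\max\{m,-y_uq_u/\alpha\}\}$ a.e.\ in $\omega_T$.
\end{theorem}

\begin{proof}
By \eqref{mult}, \eqref{R}, \eqref{yq} and \eqref{qz}, the last three terms of \eqref{exact} are $O(\|h\|_Q^2)$. Apply \eqref{exact} to $u+\theta(v-u)$, divide by $\theta$, and let $\theta\downarrow0$. Varying $v$ on arbitrary measurable sets shows that \eqref{vi} is equivalent to $d_u(v-u)\ge0$ a.e.\ for all $v\in U$. This is the projection formula.
\end{proof}

We call $u\in U$ \emph{stationary} if it satisfies \eqref{vi}. We now come to the main theorem. The idea of obtaining global optimality from an exact increment formula is known; see \cite{ADH} for semilinear elliptic problems.

\begin{theorem}[Global uniqueness]\label{main}
Assume \textup{(A1)--(A2)}, and let $\alpha_0$ be given by \eqref{alpha0}. For all $\alpha>0$ and $u,v\in U$,
\begin{equation}\label{convex}
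J(v)\ge J(u)+\int_{\omega_T}d_u(v-u)+\frac{\alpha-\alpha_0}2\|v-u\|_Q^2 .
\end{equation}
If $\alpha>\alpha_0$, then $J$ is strongly convex on $U$ and there is exactly one stationary control $u$. It is the unique optimal control, and
\[
J(v)\ge J(u)+\frac{\alpha-\alpha_0}2\|v-u\|_Q^2\qquad\text{for all }v\in U .
\]
\end{theorem}

\begin{proof}
Inequality \eqref{convex} follows from \eqref{exact} and \eqref{qz}. It shows that $J-\frac{\alpha-\alpha_0}2\|\cdot\|_Q^2$ has a supporting affine function at every point of $U$, and is therefore convex. A stationary control exists by Theorems~\ref{exist} and~\ref{first}. At any stationary control, \eqref{vi} and \eqref{convex} give the growth estimate. For $\alpha>\alpha_0$, every stationary control is thus the strict global minimizer.
\end{proof}

\begin{remark}
For the kernels $b(x)k(t-\tau)$ of Remark~\ref{examples}(ii) and (iii), a single $\alpha_0$ works for all amplitudes $0\le b\in L^1(\Omega)$. For an arbitrary bounded kernel, the exponent in $\alpha_0$ contains $\|\kappa\|_\infty^{1/2}$, where the argument of \cite{GM} has $\|\kappa\|_\infty$. Finally, $\alpha_0=O(T)$ as $T\to0$ if $\beta$, $M$ and the bounds on the data are fixed. So each $\alpha>0$ gives uniqueness on a short horizon that does not depend on the size of the kernel.
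\end{remark}

The dependence on $\beta$ cannot be removed, even for the kernels of \cite{GM}. The continuity argument at the end of the next proof is in the spirit of \cite{CH,Pi}.

\begin{proposition}\label{nonunique}
Let $\lambda_1$ be the first eigenvalue of $A$, and let $\phi$ be a corresponding eigenfunction with $\|\phi\|_\Omega=1$. Take $\omega=\Omega$, $m=0$, $M=\lambda_1$, $y_0=\phi$ and $f=y^d=0$, and fix $T$ sufficiently large. Then there are arbitrarily large $\alpha$ for which some bounded kernel $\kappa\ge0$ gives at least two optimal controls.
\end{proposition}

\begin{proof}
The function $\phi$ is bounded, by \eqref{smooth}. For $v\in U$, let $S_v(t,\tau)$ be the evolution operator of $y_t+Ay=vy$. It is a contraction of $L^2(\Omega)$, since $v\le\lambda_1$. From $A\phi=v\phi+(\lambda_1-v)\phi$ we get
\begin{equation}\label{short}
\|S_v(t,\tau)\phi-\phi\|_\Omega\le\lambda_1(t-\tau).
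\end{equation}

\textbf{Step 1: Choice of $T$.} For some finite $p\ge2$, the embedding $\V\subset L^{p_*}(\Omega)$ gives
\[
\int_\Omega v(t)\varphi^2\le C\|v(t)\|_{L^p(\Omega)}\M(\varphi,\varphi).
\]
If $v\in U$ and $\|v\|_Q\le1$, the times at which $C\|v(t)\|_{L^p}>1/2$ form a set of measure at most $T_1:=(2C)^p\lambda_1^{p-2}$. At all other times, the $L^2$ norm of a solution decays at rate at least $\lambda_1/2$. Hence
\[
\|S_v(T,0)\phi\|_\Omega\le\varepsilon:=e^{-\lambda_1(T-T_1)/2}\qquad\text{if }\|v\|_Q\le1 .
\]
Put $\mu_1=(2\lambda_1^2|\Omega|T)^{-1}$. We take $T$ so large that $\varepsilon<1/12$ and $10\varepsilon<\mu_1$.

\textbf{Step 2: Choice of the kernel.} For $L>0$ and $0<\delta<T/4$, let
\[
\kappa=\frac{1+L}{\delta^2}\chi_{(\delta,2\delta)}(t)\chi_{(0,\delta)}(\tau)+\frac1{\delta^2}\chi_{(T-\delta,T)}(t)\chi_{(2\delta,3\delta)}(\tau).
\]
Duhamel's formula and \eqref{short} give, in turn,
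\begin{gather*}
y_v=\phi+O(\delta)\ \text{ on }[0,\delta],\qquad y_v=-L\phi+O(\delta)\ \text{ on }[2\delta,3\delta],\\
y_v(T)=-L\big(S_v(T,0)\phi-\phi\big)+O(\delta).
\end{gather*}
For fixed $L$, the errors are in $L^2(\Omega)$ and uniform in $v\in U$. Write $\alpha=\mu L^2$ and $J_\mu=J/L^2$. Fix $\delta$, independently of $\mu$, so small that
\[
\Big|J_\mu(v)-\frac12\|S_v(T,0)\phi-\phi\|_\Omega^2-\frac\mu2\|v\|_Q^2\Big|\le\varepsilon\qquad(v\in U).
\]

\textbf{Step 3: The minimizer jumps.} We have $J_\mu(0)\le\frac12+3\varepsilon$, and
\[
J_\mu(v)\ge\frac12-2\varepsilon+\frac\mu2\|v\|_Q^2\qquad\text{if }\|v\|_Q\le1 .
\]
So for $\mu\ge\mu_1$ no minimizer has norm $1$. For $\mu=\mu_1$, the constant control $\lambda_1$ has cost at most $\frac14+\varepsilon<\frac12-2\varepsilon$, so all minimizers have norm greater than $1$. For large $\mu$, all minimizers have norm less than $1$.

Suppose that the minimizer $u_\mu$ were unique for every $\mu\ge\mu_1$. The minimal value is continuous in $\mu$, because $U$ is bounded. If $\mu_n\to\mu$, Theorem~\ref{exist} then shows that $u_{\mu_n}\rightharpoonup u_\mu$. Both terms of the cost are weakly lower semicontinuous and their sum converges, so $\|u_{\mu_n}\|_Q\to\|u_\mu\|_Q$. This contradicts the intermediate value theorem. Uniqueness thus fails for some $\alpha\ge\mu_1L^2$, and $L$ is arbitrary.
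\end{proof}

\subsection{Second order optimality conditions}
Now $\alpha>0$ is arbitrary. For $u\in U$ and $h\in L^2(\omega_T)$, put $\rho_h=R_u(hy_u)$ and
\begin{equation}\label{hess}
J''(u)h^2:=\alpha\|h\|_Q^2+\|\rho_h(T)\|_\Omega^2+2\int_Qq_uh\rho_h .
\end{equation}
By \eqref{mult}, \eqref{R} and \eqref{yq}, this is a continuous quadratic form on $L^2(\omega_T)$. It is the second variation of $J$ in the following sense.

\begin{lemma}\label{taylor}
Fix $u\in U$. If $u+h\in U$ and $\|h\|_Q\to0$, then
\[
J(u+h)=J(u)+\int_{\omega_T}d_uh+\frac12J''(u)h^2+o(\|h\|_Q^2).
\]
\end{lemma}

\begin{proof}
Let $z=y_{u+h}-y_u=R_{u+h}(hy_u)$. Since $|h|\le M-m$, the functions $hy_u$ are bounded in $Z$ and tend to zero in $L^2(Q)$. By \eqref{small} and \eqref{mpX}, $\tn z\to0$. We also have $z-\rho_h=R_u(hz)$. Hence, by \eqref{mult} and \eqref{R},
\[
\|z-\rho_h\|_{L^2(0,T;\V)}+\|z(T)-\rho_h(T)\|_\Omega\le C\tn z\,\|h\|_Q=o(\|h\|_Q).
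\]
Insert this in \eqref{exact}, and use \eqref{mult} once more for the factor $q_u$.
\end{proof}

The critical cone at a stationary control $u$ is
\[
C_u=\big\{h\in L^2(\omega_T):h\ge0\text{ on }\{u=m\},\ h\le0\text{ on }\{u=M\},\ d_uh=0\text{ a.e.}\big\}.
\]

\begin{theorem}[Second-order necessary conditions]\label{nec}
Let $u\in U$ and $c\ge0$. Suppose that $J(v)\ge J(u)+\frac c2\|v-u\|_Q^2$ for all $v\in U$ in an $L^\infty$ neighbourhood of $u$. Then $J''(u)h^2\ge c\|h\|_Q^2$ for all $h\in C_u$.
\end{theorem}

\begin{proof}
Given $h\in C_u$, let $h_n=0$ where $|h|>n$ or $0<\min\{u-m,M-u\}<1/n$, and let $h_n=h$ elsewhere. Then $d_uh_n=0$, and $u+\theta h_n\in U$ for small $\theta>0$. Lemma~\ref{taylor} gives $J''(u)h_n^2\ge c\|h_n\|_Q^2$. Finally, $h_n\to h$ in $L^2(\omega_T)$.
\end{proof}

\begin{theorem}[Second-order sufficient conditions]\label{suff}
Assume \textup{(A1)--(A3)}, and let $u$ be stationary. The following are equivalent.
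\begin{itemize}
\item[(a)] $J''(u)h^2>0$ for all $h\in C_u\setminus\{0\}$.
\item[(b)] There are $c,\gamma>0$ such that $J(v)\ge J(u)+\frac c2\|v-u\|_Q^2$ for all $v\in U$ with $\|v-u\|_Q\le\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{nec} shows that (b) implies (a). We prove the converse in two steps. The second is the standard argument by contradiction, as in \cite{CT}.

\textbf{Step 1: The last term of \eqref{hess} is weakly sequentially continuous.} Let $0<\eta<1$. By Lemma~\ref{approx}, there is a bounded $\tilde y$ with $\tn{y_u-\tilde y}\le\eta$, and $y_u(T)-y^d\in X_0$. The kernel $\kappa(T-\tau,T-t,x)$ also satisfies (A3). The same lemma therefore gives a bounded $\tilde q$ with $\tn{q_u-\tilde q}\le\eta$. By \eqref{mult} and \eqref{R},
\[
\Big|\int_Qq_uhR_u(hy_u)-\int_Q\tilde qhR_u(h\tilde y)\Big|\le C\eta\|h\|_Q^2,
\]
with $C$ independent of $\eta$. The second integral is weakly sequentially continuous in $h$, because $R_u$ is compact on $L^2(Q)$. As $\eta$ is arbitrary, so is the first. In particular, $h\mapsto J''(u)h^2$ is weakly sequentially lower semicontinuous.

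\textbf{Step 2: Quadratic growth.} Suppose that (a) holds and (b) fails. Then there are $u+\theta_nh_n\in U$ with $\theta_n\downarrow0$, $\|h_n\|_Q=1$ and
\[
J(u+\theta_nh_n)<J(u)+\theta_n^2/n .
\]
We may assume that $h_n\rightharpoonup h$. By Lemma~\ref{taylor},
\[
\frac1{\theta_n}\int_{\omega_T}d_uh_n+\frac12J''(u)h_n^2\le o(1).
\]
The first term is nonnegative and the second is bounded. Hence $\int_{\omega_T}d_uh=0$ and $\limsup J''(u)h_n^2\le0$.

The sign conditions on $\{u=m\}$ and $\{u=M\}$, and the inequality $d_uh_n\ge0$, pass to the weak limit. So $h\in C_u$. Step~1 gives $J''(u)h^2\le0$, and (a) forces $h=0$. But then Step~1 and \eqref{hess} give $\liminf J''(u)h_n^2\ge\alpha$, a contradiction.
\end{proof}

\begin{remark}
In \cite{GM}, positivity is required only for bounded critical directions. If $\kappa$ is bounded, this implies (a), so Theorem~\ref{suff} covers that formulation, with the adjoint equation \eqref{adj}.

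Indeed, $y_u$ and $q_u$ are then bounded, and $J''(u)\ge0$ on $C_u$ by truncation. Suppose that $h\in C_u$ and $J''(u)h^2=0$. Varying $h$ in the directions $\pm h\chi_B$, with $B\subset\omega_T$ measurable, gives $(\alpha h+q_u\rho_h+y_u\xi)h=0$ a.e., where
\[
-\xi_t+A\xi+K^*\xi=u\xi+q_uh,\qquad\xi(T)=\rho_h(T).
\]
Thus $|h|\le C(|\rho_h|+|\xi|)$. If $h\in L^2(0,T;L^{p_1})$ and $0\le1/p_1-1/p_2<s/N$, then Duhamel's formula and \eqref{smooth} give $\rho_h,\xi\in L^\infty(0,T;L^{p_2})$. After finitely many steps $h$ is bounded, and hence $h=0$.
\end{remark}

We do not know whether Theorem~\ref{suff} remains true without (A3). Theorems~\ref{exist}, \ref{first}, \ref{main} and~\ref{nec} do not use that hypothesis.

\end{document}
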